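\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Hx}{\mathbb{H}}
\newcommand{\Ux}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hm}{\hat\mu}
\newcommand{\Aa}{{\bf(A$_1$)}}
\newcommand{\Ab}{{\bf(A$_2$)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Exact and Approximating Nash Equilibria for Production Control with Sticky Price: Large Markets with Arbitrary Volatility}
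\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $n$-firm production game with sticky price of Jiang, Li and Yu. They obtained an approximating Nash equilibrium, without a rate, when the firms' types converge and the volatility $\sigma$ and depreciation rate $\mu$ of each firm satisfy $\sigma^2<2\mu$. We remove both conditions, assuming that the types lie in a compact set on which expected losses are smaller than output. For large $n$ we prove that the game has exactly one open-loop Nash equilibrium, and we give an explicit decentralized approximation. All equilibria with vanishing error approach a mean field limit in which $\mu$ is replaced by $\max\{\mu,\sigma^2-\mu-\rho\}$, where $\rho$ is the discount rate. For identical firms, this limit differs from the usual one exactly when $\sigma^2>2\mu+\rho$, and the least Nash error of a decentralized policy has exact order $1/(\sqrt n+n|\sigma^2-2\mu-\rho|)$.
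\end{abstract}

\section{Introduction}

This paper concerns a market in which many firms sell one good at a sticky price and pay a quadratic cost to change their production. The model is due to Jiang, Li and Yu \cite{JLY}. Firm $i$ steers its output rate $X^i$ by a control $u^i$ according to
\begin{equation}\label{eq:X}
dX^i_t=X^i_t(-\mu_i\,dt+\sigma_i\,dW^i_t)+u^i_t\,dt,\qquad i=1,\dots,n,
\end{equation}
and maximizes its expected profit over an infinite horizon, discounted at rate $\rho$. The price drifts towards a linear inverse demand function of the average output, and it jumps when goods are lost.

Oligopolies with sticky prices were analyzed by Fershtman and Kamien \cite{FK} and by Cellini and Lambertini \cite{CL}. Wang and Huang \cite{WH} treated a large market with additive output noise by the mean field game (MFG) method of \cite{HMC,LL}. Their Nash error is $O(n^{-1/2})$ plus a term due to heterogeneity. For \eqref{eq:X}, the main theorem of \cite{JLY} says that certain deterministic controls form an $\varepsilon_n$-Nash equilibrium with $\varepsilon_n\to0$, provided that the types converge and $\sigma_i^2<2\mu_i$. In other models, Huang and Yang \cite{HY} reach the error $O(1/n)$ for linear-quadratic games on a finite horizon, and Wang, Ni and Zhang \cite{WNZ} construct approximate equilibria under control-dependent multiplicative noise. Convergence rates for exact equilibria on a finite horizon can be found in \cite{BH,JT}.

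The mean field system of \cite{JLY} does not contain $\sigma$. The same feature is noted by Calvia et al.\ \cite{CFFG} for a related investment game. One might therefore expect the restriction on $\sigma_i$ to be technical. We show that large volatility in fact changes the limit, and we solve the problem for every volatility. Put
\[
\delta_i=\sigma_i^2-2\mu_i-\rho,\qquad \hm_i=\mu_i+\delta_i^+=\max\{\mu_i,\ \sigma_i^2-\mu_i-\rho\}.
\]
We assume that the initial outputs are independent with bounded second moments, and that the types lie in a compact set on which expected losses are smaller than output. For large $n$ we prove the following.
\begin{itemize}
\item An explicit decentralized policy has Nash error at most $C/(\sqrt n+n\min_i|\delta_i|)$. It is built from the MFG with depreciation rates $\hm_i$ (Theorem \ref{thm:main}(i)).
\item There is exactly one open-loop Nash equilibrium. The price in any $\varepsilon$-Nash equilibrium is within $C(\varepsilon+n^{-1/2})$ of the price of that MFG, in discounted mean square (Theorem \ref{thm:main}(ii),(iii)).
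\item If all $|\delta_i|$ are equal, no decentralized policy has an error of smaller order than ours. The best order is thus $1/n$ for fixed $\delta_i\neq0$ and $1/\sqrt n$ for $\delta_i=0$ (Theorem \ref{thm:sharp}).
\item For identical firms, the policy of \cite{JLY} is an approximating equilibrium if and only if $\sigma^2<2\mu+\rho$. When $\sigma^2>2\mu+\rho$, its mean field price is not the limit of the prices of any equilibria with vanishing error (Corollary \ref{cor:JLY}).
\end{itemize}

The reason for the new limit is that a firm's own effect on the price, although it carries a factor $1/n$, is quadratic in its output. For every finite $n$ it forces the firm to keep the discounted second moment of its output finite, and the cost of doing so does not vanish as $n\to\infty$. For a single controller, the corresponding facts are classical: the Riccati equation has distinct minimal and stabilizing solutions \cite{Wil}, and stabilization with least energy reflects the unstable poles \cite{KS}. Lemma \ref{lem:reflect} is a stochastic version of this reflection. We also borrow the use of coercive forms for Nash equilibria from \cite{Ben,Ros}, and the passivity of the price dynamics from \cite{WH}. Coercivity alone does not suffice for our argument near $\delta_i=0$, where the bound on the jump term has the same order as the coercive terms. Lemma \ref{lem:iso} overcomes this by separating Brownian from Poisson fluctuations.

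Section \ref{sec:model} describes the game and reduces it to one with the rates $\hm_i$. Section \ref{sec:MFG} solves the limiting problem. Section \ref{sec:Nash} proves the main theorem, and Section \ref{sec:sharp} gives the lower bounds and the comparison with \cite{JLY}.

\section{Problem Formulation}\label{sec:model}

We work on a filtered probability space $(\Omega,\F,(\F_t)_{t\ge0},\mathbb P)$ under the usual conditions. The Brownian motions $W^i$ and the Poisson processes $N^i$, of intensities $\lambda_i$, are mutually independent and jointly form an $(\F_t)$-L\'evy process. Write $\widetilde N^i_t=N^i_t-\lambda_it$. Let $\Hx$ be the Hilbert space of progressively measurable processes of finite norm $\|\cdot\|$ for the inner product
\[
\ip xy=\Ex\int_0^\infty e^{-\rho t}x_ty_t\,dt .
\]
A subscript $T$ means that the integral is taken over $[0,T]$. As in \cite{JLY}, the admissible set $\Ux$ consists of the r.c.l.l.\ processes in $\Hx$.

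A policy $u=(u^1,\dots,u^n)\in\Ux^n$ determines the outputs \eqref{eq:X} and the price
\begin{equation}\label{eq:P}
dP_t=\alpha\Big(\beta-\frac1n\sum_{j=1}^nX^j_t-P_t\Big)dt+\frac\alpha n\sum_{j=1}^n\gamma_jX^j_t\,dN^j_t,\qquad P_0=p_0 .
\end{equation}
Here $\alpha>0$ is the adjustment speed, $\beta>0$ the demand level and $\gamma_j$ the loss ratio. With the production cost ratio $c_i$ and the adjustment cost $r_i$, the reward of firm $i$ is
\[
R_i(u)=\lim_{T\to\infty}R_{i,T}(u),\qquad R_{i,T}(u)=(1-c_i)\ip P{X^i}_T-r_i\|u^i\|_T^2 .
\]

\begin{definition}\label{def:Nash}
Let $\varepsilon\ge0$. A policy $u\in\Ux^n$ is an $\varepsilon$-Nash equilibrium if, for each $i$, the limit $R_i(u)$ exists in $\R$ and
\[
\limsup_{T\to\infty}R_{i,T}(u',u^{-i})\le R_i(u)+\varepsilon\qquad\text{for all }u'\in\Ux .
\]
Here $(u',u^{-i})$ is $u$ with $u^i$ replaced by $u'$. A Nash equilibrium is a $0$-Nash equilibrium. A policy is decentralized if each $u^i$ is adapted to the completed filtration of $(X^i_0,W^i,N^i)$.
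\end{definition}

No integrability is imposed on the outputs. Under the assumptions of \cite{JLY} they all lie in $\Hx$, and the definition agrees with the one used there. Our standing assumptions are:
\begin{description}
\item[\Aa] The $X^i_0$ are independent and $\F_0$-measurable, and $\Ex|X^i_0|^2\le M$.
\item[\Ab] The types $\theta_i=(\mu_i,\sigma_i,\gamma_i,\lambda_i,r_i,c_i)$ lie in a compact subset $\Theta$ of $\{\theta\in(0,\infty)^6:\ c<1,\ \lambda\gamma<1\}$.
\end{description}
The types may depend on $n$. Unless stated otherwise, the positive constants $C$ and $n_0$ depend only on $\alpha,\beta,\rho,p_0,M,\Theta$, and they may increase from line to line. We set
\[
\kappa_i=1-\lambda_i\gamma_i,\qquad a_i=\frac{r_i}{1-c_i},\qquad \eta_i=\frac1{\sqrt n+n|\delta_i|},\qquad\bar\eta=\frac1n\sum_{i=1}^n\eta_i .
\]

For $b>0$ define an operator on $\Hx$, of norm at most $1/(b+\rho/2)$, and its adjoint by
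\[
(L_bx)_t=\int_0^te^{-b(t-s)}x_s\,ds,\qquad (L_b^*x)_t=\Ex\Big[\int_t^\infty e^{-(b+\rho)(s-t)}x_s\,ds\,\Big|\,\F_t\Big].
\]
Let $K=\alpha L_\alpha$. For continuous adapted $x$, put
\[
(J_jx)_t=\alpha\int_0^te^{-\alpha(t-s)}x_s\,d\widetilde N^j_s,\qquad S_j=-\kappa_jK+\gamma_jJ_j .
\]
These operators have norm at most $C$ for $\|\cdot\|$ and for every $\|\cdot\|_T$. The solution of \eqref{eq:P} is
\begin{equation}\label{eq:PS}
P=\pi+\frac1n\sum_{j=1}^nS_jX^j,\qquad \pi_t=\beta+(p_0-\beta)e^{-\alpha t}.
\end{equation}

The processes $X^j$ and $S_jX^j$ have square integrable suprema on bounded intervals. By the Burkholder--Davis--Gundy inequality, the local martingales in It\^o's product rule then have mean zero. Since $\partial_T\ip xy_T=e^{-\rho T}\Ex[x_Ty_T]$, we obtain
\begin{align}
(\partial_T-\delta_i)\|X^i\|_T^2&=\Ex|X^i_0|^2+2\ip{u^i}{X^i}_T,\label{eq:I1}\\
(\partial_T+\mu_i+\mu_j+\rho)\ip{X^i}{X^j}_T&=\Ex[X^i_0X^j_0]+\ip{u^i}{X^j}_T+\ip{u^j}{X^i}_T\quad(i\ne j),\label{eq:I2}\\
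(\partial_T+\mu_i+\alpha+\rho)\ip{X^i}{S_jX^j}_T&=-\alpha\kappa_j\ip{X^i}{X^j}_T+\ip{u^i}{S_jX^j}_T .\label{eq:I3}
\end{align}
Suppose that all processes in an identity of this kind belong to $\Hx$. Then the term with $\partial_T$ converges as $T\to\infty$ and is integrable in $T$, so it tends to zero. We use this without further comment.

The first lemma shows that square integrability of the outputs is a consequence of equilibrium.

\begin{lemma}\label{lem:stab}
Let $u\in\Ux^n$.
\begin{itemize}
\item[(i)] If some $X^i\notin\Hx$, then $\sum_jR_{j,T}(u)\to-\infty$. Hence all outputs of an $\varepsilon$-Nash equilibrium lie in $\Hx$.
\item[(ii)] If $X^i\notin\Hx$ and $X^j\in\Hx$ for all $j\ne i$, then $R_{i,T}(u)\to-\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
In this proof $C$ may depend on $n$ and $u$. The function $y(T)=1+\sum_j\|X^j\|_T^2$ is nondecreasing. By \eqref{eq:I1} we have $y'\le Cy$, so $y(T)\le Cy(T-1)$ for $T\ge1$. Solving \eqref{eq:I2} and then \eqref{eq:I3} gives
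\[
|\ip{X^i}{X^j}_T|+|\ip{X^i}{S_jX^j}_T|\le C\sqrt{y(T)},\qquad i\ne j .
\]
For $j=i$ and $b=\mu_i+\alpha+\rho$, equation \eqref{eq:I3} gives
\begin{align}
\ip{X^i}{S_iX^i}_T&=\int_0^Te^{-b(T-s)}\big(-\alpha\kappa_i\|X^i\|_s^2+\ip{u^i}{S_iX^i}_s\big)ds\notag\\
&\le-\alpha\kappa_ie^{-b}\|X^i\|_{T-1}^2+C\|X^i\|_T .\label{eq:own}
\end{align}
By \eqref{eq:PS}, $R_{i,T}(u)\le-C^{-1}\|X^i\|^2_{T-1}+C\sqrt{y(T-1)}$. This proves (ii), and summing over $i$ proves (i).
\end{proof}

\begin{lemma}\label{lem:reflect}
The substitution $v^i=u^i+\delta_i^+X^i$ turns \eqref{eq:X} into
\begin{equation}\label{eq:Xv}
dX^i_t=X^i_t(-\hm_i\,dt+\sigma_i\,dW^i_t)+v^i_t\,dt .
\end{equation}
It maps $\{u^i\in\Hx:X^i\in\Hx\}$ bijectively onto $\mathcal A_i=\{v^i\in\Hx:X^i\in\Hx\}$. On these sets,
\begin{equation}\label{eq:reflect}
\|u^i\|^2=\|v^i\|^2+\delta_i^+\Ex|X^i_0|^2 .
\end{equation}
\end{lemma}

\begin{proof}
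Only \eqref{eq:reflect} for $\delta_i>0$ needs an argument. By \eqref{eq:I1}, $2\ip{u^i}{X^i}+\delta_i\|X^i\|^2=-\Ex|X^i_0|^2$. Multiply by $\delta_i$ and add $\|u^i\|^2$.
\end{proof}

Thus, when all outputs lie in $\Hx$,
\begin{equation}\label{eq:Phi}
R_i(u)=(1-c_i)\Phi_i(v)-r_i\delta_i^+\Ex|X^i_0|^2,\qquad\Phi_i(v)=\ip P{X^i}-a_i\|v^i\|^2 .
\end{equation}
A deviation by firm $i$ leaves $X^j$ and $v^j$ unchanged for $j\neq i$. So the two lemmas reduce the game to the one with rewards $\Phi_i$ on $\prod_i\mathcal A_i$. Since $\sigma_i^2-2\hm_i-\rho=-|\delta_i|$, the identities \eqref{eq:I1}--\eqref{eq:I3} also hold with $(v^i,\hm_i,-|\delta_i|)$ in place of $(u^i,\mu_i,\delta_i)$.

Let $\Hx_i$ be the closed subspace of those $x\in\Hx$ such that, for a.e.\ $t$, $x_t=\int_0^tf_s\,dW^i_s$ for some square integrable progressive $f$, which may depend on $t$. These subspaces are mutually orthogonal. Let $\Hx_\perp$ be the orthogonal complement of their sum. It contains all $\F_0$-measurable elements of $\Hx$ and the range of each $J_j$. From the formulas for $L_b$ and $L_b^*$, both operators preserve each $\Hx_i$. Hence both preserve $\Hx_\perp$.

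With $A_i=L_{\hm_i}$, variation of constants in \eqref{eq:Xv} gives
\begin{equation}\label{eq:dec}
X^i=e^{-\hm_it}X^i_0+A_iv^i+D_iX^i,\qquad (D_ix)_t=\sigma_i\int_0^te^{-\hm_i(t-s)}x_s\,dW^i_s .
\end{equation}
The operator $D_i$ maps $\Hx$ into $\Hx_i$ and has norm at most $C$. We will need the following moment estimate.

\begin{lemma}\label{lem:moment}
Let $k\in[0,1]$ with $k+|\delta_i|>0$, and let $y\in\Hx$. Let $X$ solve \eqref{eq:Xv} with $v^i=y-kX$ and any $X_0\in L^2(\F_0)$. Then $X\in\Hx$ and
\begin{equation}\label{eq:energy}
(2k+|\delta_i|)\|X\|^2=\Ex|X_0|^2+2\ip yX .
\end{equation}
If $y\in\Hx_\perp$, then $X\in\Hx_\perp\oplus\Hx_i$ and $\|X\|^2\le C(\Ex|X_0|^2+\|y\|^2)/(k+|\delta_i|)$.
\end{lemma}

\begin{proof}
By \eqref{eq:I1}, $(\partial_T+2k+|\delta_i|)\|X\|_T^2=\Ex|X_0|^2+2\ip yX_T$. The derivative term is nonnegative, so $\|X\|_T$ is bounded, and \eqref{eq:energy} follows. As in \eqref{eq:dec}, $X$ is the sum of $X'=e^{-(\hm_i+k)t}X_0+L_{\hm_i+k}y$ and an element of $\Hx_i$. If $y\in\Hx_\perp$, then $X'\in\Hx_\perp$ and $\ip yX=\ip y{X'}\le C(\Ex|X_0|^2+\|y\|^2)$.
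\end{proof}

\section{The Mean Field Game Problem}\label{sec:MFG}

By Lemma \ref{lem:stab}, the constraint $X\in\Hx$ is present in every finite game. We therefore keep it in the limiting problem.

\subsection{Optimal control for the representative firm}

Fix a type $\theta\in\Theta$ and drop the index $i$. Given a deterministic price $m\in\Hx$, the firm maximizes
\[
\bar R(u)=(1-c)\ip mX-r\|u\|^2\qquad\text{over }u\in\Ux\text{ with }X\in\Hx .
\]

\begin{proposition}\label{prop:rep}
Let $g_t=(1-c)\int_t^\infty e^{-(\hm+\rho)(s-t)}m_s\,ds$. Then
\[
\sup\bar R=g_0\Ex X_0+\frac{\|g\|^2}{4r}-r\delta^+\Ex|X_0|^2 .
\]
If $\delta\ne0$, the unique optimal control is $u=g/(2r)-\delta^+X$. If $\delta=0$, the controls $g/(2r)-kX$ approach the supremum as $k\downarrow0$. In both cases $\Ex X$ converges in $\Hx$ to $e^{-\hm t}\Ex X_0+AA^*m/(2a)$ along every maximizing sequence.
\end{proposition}

\begin{proof}
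We have $g=(1-c)A^*m$ and $\ip m{DX}=0$. By \eqref{eq:reflect} and \eqref{eq:dec},
\[
\bar R(u)=g_0\Ex X_0+\frac{\|g\|^2}{4r}-r\delta^+\Ex|X_0|^2-r\Big\|v-\frac g{2r}\Big\|^2 .
\]
If $\delta\ne0$, Lemma \ref{lem:moment} shows that $v=g/(2r)$ is feasible. If $\delta=0$, it shows that $v=g/(2r)-kX$ is feasible and that $\|kX\|^2=O(k)$. The last assertion follows from $\Ex X=e^{-\hm t}\Ex X_0+A\,\Ex v$.
\end{proof}

\subsection{The fixed point problem}

Describe a population by a probability measure $\nu$ on $\Theta\times[-\sqrt M,\sqrt M]$, the joint law of the type and the mean initial output. Put
\[
\T_\nu=\int\frac{\kappa}{2a}L_{\hm}L_{\hm}^*\,\nu(d\theta,dx),\qquad h_\nu(t)=\int\kappa xe^{-\hm t}\,\nu(d\theta,dx).
\]
By \eqref{eq:PS} and Proposition \ref{prop:rep}, the consistency condition for the price is
\begin{equation}\label{eq:fix}
m=\pi-K(h_\nu+\T_\nu m).
\end{equation}

\begin{theorem}\label{thm:fix}
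{\bf(i)} The operator $I+K\T_\nu$ is invertible on $\Hx$. Its inverse has norm at most $C$ and preserves both $\Hx_\perp$ and the deterministic functions. In particular, \eqref{eq:fix} has a unique solution $m^\nu$. It is deterministic, $\|m^\nu\|\le C$, and
\begin{equation}\label{eq:Lip}
\|m^\nu-m^{\nu'}\|\le C\big(\|\T_\nu-\T_{\nu'}\|+\|h_\nu-h_{\nu'}\|\big)\le C\,\mathcal W_1(\nu,\nu'),
\end{equation}
where $\mathcal W_1$ is the Wasserstein distance.

\noindent{\bf(ii)} Let $\nu$ be the point mass at $(\theta,x_0)$. The cubic equation
\begin{equation}\label{eq:cubic}
(z+\alpha)(z+\hm)(z-\hm-\rho)=\frac{\alpha\kappa}{2a}
\end{equation}
has exactly two roots $z_1,z_2$ with negative real part, counted with multiplicity, and
\[
m^\nu_t=p^*+(p_0-p^*)e^{z_1t}+\big[\alpha(\beta-\kappa x_0-p_0)-z_1(p_0-p^*)\big]\frac{e^{z_2t}-e^{z_1t}}{z_2-z_1}.
\]
The last fraction means $te^{z_1t}$ if $z_1=z_2$, and
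\begin{equation}\label{eq:pstar}
p^*=\frac{\beta\,\hm(\hm+\rho)}{\hm(\hm+\rho)+\kappa/(2a)} .
\end{equation}
\end{theorem}

\begin{remark}\label{rem:price}
Part (ii) solves the mean field system of \cite{JLY} with $\hm$ in place of $\mu$. The stationary price $p^*$ does not depend on $\sigma$ while $\sigma^2\le2\mu+\rho$. Beyond that value it increases strictly with $\sigma$, and it tends to $\beta$ as $\sigma\to\infty$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:fix}]
(i) Since $(Kx)'=\alpha(x-Kx)$ and $(Kx)_0=0$, we have the passivity relation
\begin{equation}\label{eq:passive}
2\alpha\ip{Kx}x=(2\alpha+\rho)\|Kx\|^2\ge0 .
\end{equation}
The operator $\T_\nu$ is self-adjoint and nonnegative, with norm at most $C$. Let $U=\T_\nu^{1/2}$. By \eqref{eq:passive} and the Lax--Milgram theorem, $I+UKU$ has an inverse of norm at most $1$. Hence
\[
(I+K\T_\nu)^{-1}=I-KU(I+UKU)^{-1}U .
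\]
The same argument applies in any closed subspace preserved by $K$ and $\T_\nu$, which gives the invariance claims. Subtracting the equations for $m^\nu$ and $m^{\nu'}$ gives the first inequality in \eqref{eq:Lip}. The second holds because the integrands defining $\T_\nu$ and $h_\nu$ are Lipschitz in $(\theta,x)$; note that $L_b-L_{b'}=(b'-b)L_bL_{b'}$.

(ii) Equation \eqref{eq:cubic} has a real root $z_3>\hm+\rho$. The other two roots have sum $\rho-\alpha-z_3<0$ and positive product, so their real parts are negative. Let $m$ be the stated function. It is real, with $m_0=p_0$ and $m_0'=\alpha(\beta-\kappa x_0-p_0)$. Put
\[
x=(\beta-m-m'/\alpha)/\kappa,\qquad v=x'+\hm x .
\]
Then $m=\pi-\kappa Kx$ and $x=e^{-\hm t}x_0+Av$. Using \eqref{eq:cubic} and \eqref{eq:pstar},
\[
v'-(\hm+\rho)v=-\frac{\hm(\hm+\rho)(\beta-p^*)}\kappa-\frac{m-p^*}{2a}=-\frac m{2a}.
\]
As $v$ is bounded, $v=A^*m/(2a)$. So $m$ solves \eqref{eq:fix}.
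\end{proof}

\section{Approximating and Exact Nash Equilibria}\label{sec:Nash}

For a deterministic price forecast $m\in\Hx$ and a damping rate $k\in[0,1]$, define the decentralized policy $u^{m,k}$ by
\begin{equation}\label{eq:policy}
u^i_t=\frac{1-c_i}{2r_i}\int_t^\infty e^{-(\hm_i+\rho)(s-t)}m_s\,ds-(\delta_i^++k)X^i_t .
\end{equation}
Equivalently, $v^i=A_i^*m/(2a_i)-kX^i$. Let $\nu_n$ be the empirical measure of the pairs $(\theta_i,\Ex X^i_0)$, and set
\[
\bar m=m^{\nu_n},\qquad \bar v^i=\frac{A_i^*\bar m}{2a_i},\qquad u^*=u^{\bar m,\,1/\sqrt n}.
\]
When $k+\min_j|\delta_j|>0$, write
\[
\omega_i=\frac{k^2+1/n}{k+|\delta_i|},\qquad\bar\omega=\frac1n\sum_{j=1}^n\omega_j,\qquad
\mathcal E_i(m,k)=(1+\|m\|^2)(\omega_i+\bar\omega)+\|m-\bar m\|^2 .
\]
Note that $\omega_i=2\eta_i$ for $k=n^{-1/2}$. We can now state the main result.

\begin{theorem}\label{thm:main}
Let \Aa{} and \Ab{} hold. There are $n_0$ and $C$ such that the following holds for all $n\ge n_0$.
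\begin{itemize}
\item[(i)] Under $u^*$ all rewards are finite, and firm $i$ gains at most $C(\eta_i+\bar\eta)$ by any deviation in $\Ux$. In particular, $u^*$ is an $\varepsilon_n$-Nash equilibrium with
\[
\varepsilon_n=\frac C{\sqrt n+n\min_i|\sigma_i^2-2\mu_i-\rho|}.
\]
More generally, if $k+\min_j|\delta_j|>0$, then under $u^{m,k}$ all rewards are finite and firm $i$ gains at most $C\mathcal E_i(m,k)$.
\item[(ii)] The game has exactly one Nash equilibrium $u^\circ\in\Ux^n$.
\item[(iii)] For every $\varepsilon\ge0$, the price and outputs of every $\varepsilon$-Nash equilibrium $u$ satisfy
\begin{equation}\label{eq:conv}
\|P-\bar m\|^2+\frac1n\sum_{i=1}^n\big\|u^i+\delta_i^+X^i-\bar v^i\big\|^2\le C(\varepsilon+\bar\eta).
\end{equation}
\end{itemize}
\end{theorem}

The proof rests on four lemmas. For $w\in\Hx$, let $\xi^w$ solve \eqref{eq:Xv} with control $w$ and initial value $0$; the firm will be clear from the context. Put
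\[
V_i=\{w\in\Hx:\xi^w\in\Hx\},\qquad |w|_i^2=\|w\|^2+\frac1n\|\xi^w\|^2 .
\]
This is a Hilbert space, because $w\mapsto\xi^w$ is continuous for each $\|\cdot\|_T$. We denote its dual norm by $|\cdot|_{i,*}$. The set $\mathcal A_i$ is nonempty by Lemma \ref{lem:moment}, and it is a translate of $V_i$. For $v\in\prod_j\mathcal A_j$ and $w\in V_i$, formula \eqref{eq:PS} gives
\begin{equation}\label{eq:expand}
\Phi_i(v^i+w,v^{-i})-\Phi_i(v)=G_i(v)[w]-q_i(w),
\end{equation}
where
\[
G_i(v)[w]=\ip P{\xi^w}+\frac1n\ip{X^i}{S_i\xi^w}-2a_i\ip{v^i}w,\qquad q_i(w)=a_i\|w\|^2-\frac1n\ip{\xi^w}{S_i\xi^w}.
\]

\begin{lemma}\label{lem:gap}
Let $n\ge n_0$ and $v\in\prod_j\mathcal A_j$.
\begin{itemize}
\item[(i)] $C^{-1}|w|_i^2\le q_i(w)\le C|w|_i^2$ for all $w\in V_i$.
\item[(ii)] If $G_i(v)=0$, then $v^i$ has an r.c.l.l.\ version.
\item[(iii)] The largest gain of firm $i$ from a deviation in $\Ux$ lies between $C^{-1}|G_i(v)|_{i,*}^2$ and $C|G_i(v)|_{i,*}^2$.
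\end{itemize}
\end{lemma}

\begin{proof}
(i) The upper bound is immediate. By \eqref{eq:I3},
\[
(\hm_i+\alpha+\rho)\ip{\xi^w}{S_i\xi^w}=-\alpha\kappa_i\|\xi^w\|^2+\ip w{S_i\xi^w}\le-\frac{\alpha\kappa_i}2\|\xi^w\|^2+C\|w\|^2 .
\]
Hence $q_i(w)\ge(a_i-C/n)\|w\|^2+\|\xi^w\|^2/(Cn)$.

(ii) If $G_i(v)=0$, there is $F\in\Hx$ with $2a_i\ip{v^i}w=\ip F{\xi^w}$ for all $w\in V_i$. For $y\in\Hx$ and $k\in(0,1]$, the feedback $w=y-k\xi^w$ lies in $V_i$ by Lemma \ref{lem:moment}, and
\begin{equation}\label{eq:Gamma}
\xi^w_t=\Gamma_t\int_0^t\Gamma_s^{-1}y_s\,ds,\qquad\Gamma_t=e^{\sigma_iW^i_t-(\hm_i+k+\sigma_i^2/2)t}.
\end{equation}
Take $k=1$. Then $2a_i\ip{v^i}y=\ip{F+2a_iv^i}{\xi^w}$ for all $y\in\Hx$. By Fubini's theorem, almost everywhere
\[
2a_iv^i_t=e^{\rho t}\Gamma_t^{-1}\,\Ex\Big[\int_t^\infty e^{-\rho s}\Gamma_s(F_s+2a_iv^i_s)\,ds\,\Big|\,\F_t\Big].
\]
Since $\Gamma\in\Hx$, the conditional expectation is a martingale minus a continuous process. So it has an r.c.l.l.\ version.

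(iii) By (i), the supremum of \eqref{eq:expand} over $V_i$ is attained and is comparable to $|G_i(v)|_{i,*}^2$. At the maximizer $G_i$ vanishes, so by (ii) the maximizer corresponds to a control in $\Ux$. Deviations with output outside $\Hx$ have reward $-\infty$ by Lemma \ref{lem:stab}(ii). Now use \eqref{eq:Phi}.
\end{proof}

\begin{lemma}\label{lem:agg}
Let $X^j\in\Hx$ solve \eqref{eq:Xv} with controls $v^j\in\Hx$ and any initial values in $L^2(\F_0)$. Put
\begin{equation}\label{eq:YZ}
Y=\frac1n\sum_j\kappa_jX^j,\qquad Z=\frac1n\sum_j\gamma_jJ_jX^j,\qquad\Lambda^2=\frac1{n^2}\sum_j\|X^j\|^2 .
\end{equation}
Then $\frac1n\sum_jS_jX^j=-KY+Z$ with $Z\in\Hx_\perp$, and
\[
\|Z\|+\Big\|Y-\frac1n\sum_j\kappa_j\big(e^{-\hm_jt}X^j_0+A_jv^j\big)\Big\|\le C\Lambda .
\]
\end{lemma}

\begin{proof}
The processes $J_jX^j$ lie in $\Hx_\perp$ and are mutually orthogonal, since the $N^j$ have no common jumps. The processes $D_jX^j\in\Hx_j$ are also mutually orthogonal. The bound now follows from \eqref{eq:dec}.
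\end{proof}

\begin{lemma}\label{lem:resid}
Let $k+\min_j|\delta_j|>0$, and let $v$ correspond to $u^{m,k}$. Then $v\in\prod_j\mathcal A_j$ and
\begin{equation}\label{eq:resid}
\Big(k^2+\frac1n\Big)\|X^i\|^2\le C(1+\|m\|^2)\omega_i,\qquad |G_i(v)|_{i,*}^2\le C\mathcal E_i(m,k).
\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{lem:moment} gives $v^i\in\mathcal A_i$ and the first bound. By Lemma \ref{lem:agg} and the independence of the initial values,
\[
\|Z\|^2+\|Y-h_{\nu_n}-\T_{\nu_n}m\|^2\le\frac Cn+C\Big(k^2+\frac1n\Big)\frac1n\sum_j\|X^j\|^2\le C(1+\|m\|^2)\bar\omega .
\]
Here we used $1/n\le C\bar\omega$. By \eqref{eq:fix},
\[
P-m=(I+K\T_{\nu_n})(\bar m-m)-K(Y-h_{\nu_n}-\T_{\nu_n}m)+Z .
\]
Therefore $\|P-m\|^2\le C\mathcal E_i(m,k)$.

For $j\ne i$ we have $X^j\in\Hx_\perp\oplus\Hx_j$ by Lemma \ref{lem:moment}. It follows that $P-\frac1nS_iX^i$ is orthogonal to $\Hx_i$. Writing $\xi^w=A_iw+D_i\xi^w$, we get
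\[
G_i(v)[w]=\ip{P-m}{A_iw}+2a_ik\ip{X^i}w+\frac1n\ip{S_iX^i}{D_i\xi^w}+\frac1n\ip{X^i}{S_i\xi^w}.
\]
Since $\|\xi^w\|\le\sqrt n\,|w|_i$, this yields $|G_i(v)|_{i,*}\le C\|P-m\|+C(k+n^{-1/2})\|X^i\|$. The second bound follows.
\end{proof}

We next consider the first order conditions of all firms together. Let $V=\prod_iV_i$, with $|w|_V^2=\frac1n\sum_i|w^i|_i^2$. For $w\in V$, let $Y^w$ and $Z^w$ be given by \eqref{eq:YZ} with $X^j=\xi^{w^j}$. By Lemma \ref{lem:agg},
\begin{equation}\label{eq:YZbound}
\|Y^w\|+\|Z^w\|\le C|w|_V .
\end{equation}
Define a bilinear form on $V$ by
\[
B(w,z)=\frac1n\sum_i\kappa_i\Big(2a_i\ip{w^i}{z^i}-\frac1n\ip{\xi^{w^i}}{S_i\xi^{z^i}}\Big)+\ip{KY^w}{Y^z}.
\]

\begin{lemma}\label{lem:iso}
Let $n\ge n_0$. For every $\Psi\in V^*$ there is a unique $w\in V$ such that
\begin{equation}\label{eq:lin}
B(w,z)-\ip{Z^w}{Y^z}=\Psi[z]\qquad\text{for all }z\in V .
\end{equation}
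Moreover, $|w|_V\le C|\Psi|_{V^*}$.
\end{lemma}

\begin{proof}
The form $B$ is bounded. By Lemma \ref{lem:gap}(i) and \eqref{eq:passive}, $B(w,w)\ge C^{-1}|w|_V^2$. The Lax--Milgram theorem gives a unique $w_\Psi$ with $B(w_\Psi,\cdot)=\Psi$, and $|w_\Psi|_V\le C|\Psi|_{V^*}$. In the same way, for $f\in\Hx_\perp$ define $Ef\in V$ by $B(Ef,z)=\ip f{Y^z}$. By \eqref{eq:YZbound}, $|Ef|_V\le C\|f\|$. The main point is the estimate
\begin{equation}\label{eq:small}
\|Z^{Ef}\|\le Cn^{-1/4}\|f\|,\qquad f\in\Hx_\perp .
\end{equation}

To prove it, we construct an approximation $\hat w$ of $Ef$. Let $k=n^{-1/2}$ and $\psi=(I+K\T_{\nu_n})^{-1}f$. By Theorem \ref{thm:fix}, $\psi\in\Hx_\perp$ and $\|\psi\|\le C\|f\|$. Define $\hat w$ by the feedback
\[
\hat w^i=\frac{A_i^*\psi}{2a_i}-k\hat\xi^i,\qquad\hat\xi^i=\xi^{\hat w^i}.
\]
As $A_i^*\psi\in\Hx_\perp$, Lemma \ref{lem:moment} gives $\hat w\in V$ and $k\|\hat\xi^i\|\le Cn^{-1/4}\|f\|$. By Lemma \ref{lem:agg},
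\begin{equation}\label{eq:hat}
\|Z^{\hat w}\|+\|Y^{\hat w}-\T_{\nu_n}\psi\|\le Cn^{-1/4}\|f\| .
\end{equation}
Because $\psi\perp\Hx_i$, we have $\ip\psi{\xi^{z^i}}=\ip{A_i^*\psi}{z^i}$. Together with $f=\psi+K\T_{\nu_n}\psi$, this gives
\[
B(\hat w-Ef,z)=-\frac1n\sum_i\kappa_i\Big(2a_ik\ip{\hat\xi^i}{z^i}+\frac1n\ip{\hat\xi^i}{S_i\xi^{z^i}}\Big)+\ip{K(Y^{\hat w}-\T_{\nu_n}\psi)}{Y^z}.
\]
The right side is at most $Cn^{-1/4}\|f\|\,|z|_V$. By coercivity, $|\hat w-Ef|_V\le Cn^{-1/4}\|f\|$. Now \eqref{eq:small} follows from \eqref{eq:YZbound} and \eqref{eq:hat}.

Equation \eqref{eq:lin} says that $w=w_\Psi+EZ^w$. Its solutions are therefore exactly the elements $w=w_\Psi+Ef$ for which $f\in\Hx_\perp$ solves
\[
f=Z^{w_\Psi}+Z^{Ef}.
\]
By \eqref{eq:small}, for $n\ge n_0$ the linear map $f\mapsto Z^{Ef}$ has norm at most $1/2$ on $\Hx_\perp$. So there is exactly one such $f$, and $\|f\|\le2\|Z^{w_\Psi}\|\le C|\Psi|_{V^*}$.
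\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) follows from Lemmas \ref{lem:gap}(iii) and \ref{lem:resid}, since $\|\bar m\|\le C$.

For $v\in\prod_i\mathcal A_i$, define $\mathcal G(v)\in V^*$ by $\mathcal G(v)[z]=\frac1n\sum_i\kappa_iG_i(v)[z^i]$. Then
\[
|\mathcal G(v)|_{V^*}^2=\frac1n\sum_i\kappa_i^2|G_i(v)|_{i,*}^2 .
\]
Replacing $v$ by $v+w$ changes the price by $-KY^w+Z^w$, so
\[
\mathcal G(v+w)[z]=\mathcal G(v)[z]-B(w,z)+\ip{Z^w}{Y^z}.
\]
By Lemma \ref{lem:iso}, $\mathcal G$ has exactly one zero $v^\circ$, and
\begin{equation}\label{eq:stability}
|v-v^\circ|_V^2\le\frac Cn\sum_i|G_i(v)|_{i,*}^2\qquad\text{for all }v\in\prod_i\mathcal A_i .
\end{equation}
By Lemma \ref{lem:gap}(ii),(iii), $v^\circ$ corresponds to a Nash equilibrium $u^\circ\in\Ux^n$. Conversely, any Nash equilibrium has outputs in $\Hx$ by Lemma \ref{lem:stab}(i), and it is a zero of $\mathcal G$ by Lemma \ref{lem:gap}(iii). This proves (ii).

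Let $u$ be an $\varepsilon$-Nash equilibrium. By the same two lemmas, the corresponding $v$ lies in $\prod_i\mathcal A_i$ and $|G_i(v)|_{i,*}^2\le C\varepsilon$. Let $v^*$ correspond to $u^*$. Applying \eqref{eq:stability} to $v$ and to $v^*$, and using \eqref{eq:resid}, we get $|v-v^*|_V^2\le C(\varepsilon+\bar\eta)$. The first bound in \eqref{eq:resid} then gives
\[
\frac1n\sum_i\|v^i-\bar v^i\|^2+\frac1{n^2}\sum_i\|X^i\|^2\le C(\varepsilon+\bar\eta).
\]
Finally, $P-\bar m=-K(Y-h_{\nu_n}-\T_{\nu_n}\bar m)+Z$ and $\T_{\nu_n}\bar m=\frac1n\sum_j\kappa_jA_j\bar v^j$. Lemma \ref{lem:agg} and \Aa{} thus give $\|P-\bar m\|^2\le C(\varepsilon+\bar\eta+1/n)$. As $1/n\le C\bar\eta$, this proves (iii).
\end{proof}

\section{Sharpness of the Approximation}\label{sec:sharp}

We now show that a feedback term is necessary when $\delta_i\ge0$, and that the rates in Theorem \ref{thm:main} are optimal when all $|\delta_i|$ are equal.

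\begin{theorem}\label{thm:sharp}
Let \Aa{} and \Ab{} hold.
\begin{itemize}
\item[(i)] Let $n\ge1$ and $\delta_i\ge0$. If $u$ is decentralized and $u^i$ is deterministic and not identically zero, then $R_{i,T}(u)\to-\infty$, while firm $i$ has a deviation with finite reward.
\item[(ii)] Let $n\ge n_0$ and $|\delta_1|=\dots=|\delta_n|$, so that all $\eta_i$ equal a common value $\eta$. Then every decentralized $\varepsilon$-Nash equilibrium has $\varepsilon\ge\eta/C$. The price $P^\circ$ of the exact equilibrium satisfies $\|P^\circ-\Ex P^\circ\|^2\ge\eta/C$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose $X^i\in\Hx$. Its mean solves $x'=-\mu_ix+\Ex u^i$, so $(2\mu_i+\rho)\|x\|^2=x_0^2+2\ip{\Ex u^i}x$. Subtracting this from \eqref{eq:I1} with $T=\infty$ gives
\begin{equation}\label{eq:var}
-\delta_i\|X^i\|^2-2\ip{u^i-\Ex u^i}{X^i}=\operatorname{Var}X^i_0+(2\mu_i+\rho)\|\Ex X^i\|^2 .
\end{equation}
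The same identity holds with $(v^i,\hm_i,-|\delta_i|)$ in place of $(u^i,\mu_i,\delta_i)$.

(i) If $X^i$ were in $\Hx$, then \eqref{eq:var} would force $\Ex X^i=0$, and hence $u^i=0$. So $X^i\notin\Hx$. All the means $\Ex X^j$ lie in $\Hx$. For $j\ne i$, independence gives $\ip{X^i}{S_jX^j}_T=-\kappa_j\ip{\Ex X^i}{K\Ex X^j}_T$, which converges. Thus
\[
R_{i,T}(u)-\frac{1-c_i}n\ip{X^i}{S_iX^i}_T
\]
has a finite limit. By \eqref{eq:I1}, $\|X^i\|_T=O(1+\|X^i\|_{T-1})$, so \eqref{eq:own} shows that $R_{i,T}(u)\to-\infty$. The deviation $u^i=-(\delta_i+1)X^i$ is decentralized and has output in $\Hx$. By the same computation its reward is finite.

(ii) We may assume $n\ge2$. Since $\eta\le n^{-1/2}$, it suffices to consider an $\varepsilon$-Nash equilibrium with $0\le\varepsilon\le n^{-1/2}$. The right side of \eqref{eq:conv} is then at most $Cn^{-1/2}$. We use the notation \eqref{eq:YZ}.

\emph{Step 1: $\Lambda^2\ge\eta/C$.} Let $s^2=\frac1n\sum_j\|\Ex X^j\|^2$. From $\Ex P=\pi-K\Ex Y$ and \eqref{eq:conv} we get $\|\bar m-\pi\|\le C(s+n^{-1/4})$. Fix $t_0\geq 0$ with $\pi\ge\beta/2$ on $[t_0,\infty)$, and a nonzero $C^1$ function $\varphi\ge0$ with compact support in $(t_0,\infty)$. Then
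\[
\frac1{2a_j}\ip{A_j^*\pi}\varphi\ge\frac1C,\qquad \ip{\Ex v^j}\varphi=\ip{\Ex X^j}{(\hm_j+\rho)\varphi-\varphi'}\le C\|\Ex X^j\| .
\]
The two left sides differ by at most $C(\|v^j-\bar v^j\|+\|\bar m-\pi\|)$. Averaging over $j$ gives $1/C\le C(s+n^{-1/4})$, so $s\ge1/C$ for $n\ge n_0$.

Now average \eqref{eq:var}, written in the variables $v^j$. Since $\|v^j-\Ex v^j\|\le\|v^j-\bar v^j\|$, we obtain
\[
n|\delta_1|\Lambda^2+Cn^{1/4}\Lambda\ge\rho s^2\ge1/C .
\]
One of the two terms on the left is at least $1/(2C)$. In either case $\Lambda^2\ge\eta/C$.

\emph{Step 2: price fluctuations.} For $I\subset\{1,\dots,n\}$, put
\[
F=\frac1n\sum_{j\in I}(S_jX^j-\Ex S_jX^j),\qquad \widetilde Y=\frac1n\sum_{j\in I}\kappa_j(X^j-\Ex X^j),\qquad\Lambda_I^2=\frac1{n^2}\sum_{j\in I}\|X^j\|^2 .
\]
Then $F_0=0$ and
\begin{equation}\label{eq:dF}
dF_t=-\alpha(F_t+\widetilde Y_t)\,dt+\frac\alpha n\sum_{j\in I}\gamma_jX^j_t\,d\widetilde N^j_t .
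\end{equation}
By It\^o's formula,
\[
(2\alpha+\rho)\|F\|^2+2\alpha\ip F{\widetilde Y}=\frac{\alpha^2}{n^2}\sum_{j\in I}\lambda_j\gamma_j^2\|X^j\|^2 .
\]
Consequently,
\begin{equation}\label{eq:F}
\|\widetilde Y\|\le C\Lambda_I\quad\text{implies}\quad \Lambda_I/C'\le\|F\|\le C'\Lambda_I
\end{equation}
for another constant $C'$. For the exact equilibrium take $I=\{1,\dots,n\}$, so that $F=P^\circ-\Ex P^\circ$. By Lemma \ref{lem:agg}, \eqref{eq:conv} with $\varepsilon=0$, and Step 1,
\[
\|\widetilde Y\|\le\|Y-h_{\nu_n}-\T_{\nu_n}\bar m\|\le C(\sqrt\eta+\Lambda)\le C\Lambda .
\]
So \eqref{eq:F} proves the claim about $P^\circ$.

\emph{Step 3: a profitable deviation.} Let the equilibrium be decentralized. Choose $i$ with the smallest $\|X^i\|$ and let $I=\{j:j\ne i\}$. Then $\Lambda_I^2\ge\Lambda^2/2$. By independence $\|\widetilde Y\|\le\Lambda_I$, so \eqref{eq:F} applies.

For $\ell\ge1$ let $\zeta=\ell L_\ell F$. Since $d(F-\zeta)=-\ell(F-\zeta)dt+dF$, equations \eqref{eq:dF} and \eqref{eq:F} give $\|F-\zeta\|\le C\ell^{-1/2}\|F\|$. Fix $\ell$, independent of $n$, so large that this is at most $\|F\|/2$. Then $\ip F\zeta\ge\|F\|^2/2$. With $k=n^{-1/2}$, put
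\[
y=\ell(F-\zeta)+(\hm_i+k)\zeta,\qquad w=y-k\xi^w\in V_i .
\]
Then $\|y\|\le C\|F\|$ and $L_{\hm_i+k}y=\zeta$.

The process $y$ is centered and depends only on $(X_0^j,W^j,N^j)_{j\ne i}$. Formula \eqref{eq:Gamma} therefore has two consequences. Given these data of the other firms, $\xi^w$ has mean $\zeta$. Given $(X^i_0,W^i,N^i)$, the processes $\xi^w$, $w$ and $S_i\xi^w$ have mean zero; here $J_i$ is a pathwise Stieltjes integral.

By the first fact and \eqref{eq:energy}, $k\|\xi^w\|^2\le\ip y\zeta\le C\|F\|^2$, and so $|w|_i\le C\|F\|$. The processes $P-F$, $X^i$ and $v^i$ depend only on $(X^i_0,W^i,N^i)$. The two facts thus give
\[
G_i(v)[w]=\ip F{\xi^w}=\ip F\zeta\ge\tfrac12\|F\|^2 .
\]
Hence $|G_i(v)|_{i,*}^2\ge\|F\|^2/C\ge\eta/C$, and Lemma \ref{lem:gap}(iii) yields $\varepsilon\ge\eta/C$.
\end{proof}

We finish with the setting of \cite{JLY}, in which $\theta_i\to\theta$ and $\frac1n\sum_i\Ex X^i_0\to x_0$. Put
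\[
\Delta_n=\frac1n\sum_{i=1}^n|\theta_i-\theta|+\Big|\frac1n\sum_{i=1}^n\Ex X^i_0-x_0\Big|,
\]
so that $\Delta_n\to0$. Let $m^\infty$ be the price in Theorem \ref{thm:fix}(ii), and let $m^0$ be given by the same formulas with $\mu$ in place of $\hm$. The mean field price of \cite{JLY} is $m^0$, and the policy proposed there is $u^{0,i}=L_{\mu_i}^*m^0/(2a_i)$.

\begin{corollary}\label{cor:JLY}
In this setting, let \Aa{} and \Ab{} hold.
\begin{itemize}
\item[(i)] For all volatilities, $u^{m^\infty,1/\sqrt n}$ is an $O(n^{-1/2}+\Delta_n^2)$-Nash equilibrium as $n\to\infty$. The prices of any $\varepsilon_n$-Nash equilibria with $\varepsilon_n\to0$ converge to $m^\infty$ in $\Hx$.
\item[(ii)] If $\sup_i\delta_i<0$, and in particular if $\sigma_i^2<2\mu_i$ for all $i$, then $u^0$ is an $O(1/n+\Delta_n^2)$-Nash equilibrium as $n\to\infty$. If $\delta_i\ge0$ for some $i\le n$, then $u^0$ is not an $\varepsilon$-Nash equilibrium for any $\varepsilon$.
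\item[(iii)] We have $m^\infty\ne m^0$ if and only if $\sigma^2>2\mu+\rho$.
\end{itemize}
\end{corollary}

\begin{proof}
The first inequality in \eqref{eq:Lip} gives $\|\bar m-m^\infty\|\le C\Delta_n$. So (i) follows from Theorem \ref{thm:main}(i),(iii). If $\sup_i\delta_i<0$, then $u^0=u^{m^\infty,0}$ and $\max_i\omega_i=O(1/n)$, and Theorem \ref{thm:main}(i) gives the first claim in (ii). Each $u^{0,i}$ is deterministic and has a positive limit as $t\to\infty$, so Theorem \ref{thm:sharp}(i) gives the second. Finally, $\hm=\mu$ if $\sigma^2\le2\mu+\rho$. Otherwise $\hm>\mu$, and by \eqref{eq:pstar} the functions $m^\infty$ and $m^0$ have different limits as $t\to\infty$.
\end{proof}

\end{document}
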